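# Where a Free Choice net stops when a few clusters are blocked, and its exact throughput when few transitions take time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block $k$ clusters of a live and $m$-bounded Free Choice Petri net, and resolve the conflicts by independent random routings with positive probabilities. The net stops in a random marking. We show that the law of this marking is determined by moments of the firing counts observed when only one of the $k$ clusters is blocked. For rational routing probabilities, this gives the law exactly in time $(m\ell)^{O(k)}$, where $\ell$ is the length of the input. Two problems on these nets can therefore be solved in time polynomial in $\ell$ and $m$ when $k$ is fixed. The first is the exact computation of the throughputs, when $k$ transitions have exponential firing times with rational rates and the others are immediate. The second is the reachability of a marking that enables at most $k$ clusters. Without that restriction, reachability is known to be NP-complete already for $m=1$.

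## 1. Introduction

Gaujal, Haar and Mairesse [GHM] proved that a live and bounded *Free Choice net (FCN)* can stop in only one marking when one cluster is blocked. With several blocked clusters, the final marking depends on how the conflicts are resolved, and under random routing it has a law. We ask whether the behavior with one blocked cluster determines this law, and whether the law can be found without exploring the markings visited on the way. The answer to both questions is yes. We treat untimed, routed and timed nets in turn.

The first part is preparatory. For a net with $n$ clusters and at most $m$ tokens per place, we list the markings in which it may stop when a set $B$ of $k$ clusters is blocked.

The second part contains the main result. Block a single cluster of $B$, and count the firings of the other $k-1$ until the net stops. The generating function of these counts depends on the starting marking through a product formula. We prove that the generating functions attached to the listed markings are *linearly independent*, and that their moments up to order $m(n-1)(k-1)$ already show it. The law of the final marking is then the unique solution of a linear system, whose size is polynomial for fixed $k$. Testing which probabilities vanish gives an algorithm for reachability in the underlying untimed net.

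In the third part, $k$ transitions take an exponential, or more generally a phase-type, amount of time. The others are immediate and may form any pattern of choices, forks, synchronizations and loops. We compute all the throughputs exactly. For fixed $k$ and exponential times, the cost is polynomial in $m$ and in the size of the net. Section 6 shows what fails when $k$ is not fixed.

We close with the two motivations for this work. The first is the constant left undetermined in [GHM], where the vector of throughputs is obtained up to a scalar factor. Linear programming gives bounds on this factor [CC]. It can be computed for 0-1 routings [BGM2], and for exponential times by solving a Markov process on the state space [BGM1]. Among live and bounded FCNs, product forms are essentially confined to state machines [MN]. In sound Free Choice workflow nets, expected costs are computable in polynomial time [EHS], but expected durations are #P-hard [MEO]. Immediate transitions are usually handled by generating the *vanishing* markings and eliminating them [Bl], or by rewriting the net [CDF]. There can be exponentially many vanishing markings even with one timed transition. We know of no earlier polynomial algorithm for live and safe FCNs with two exponential transitions.

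The second motivation is structural. Reachability is NP-complete in live and safe FCNs [Es]. It is polynomial when the initial marking is a home marking [DE1], and quadratic in sound acyclic Free Choice workflow nets [PSA]. The known extension of the blocking theorem to several enabled clusters, called *lucency*, assumes a home cluster [vdA, We]. Our reachability result needs none of these assumptions on the system. It restricts the number of clusters enabled by the target.

Several tools are borrowed. The induction on CP-subnets is due to Desel and Esparza [DE2], and was applied to blocking in [GHM] and to lucency in [We]. Our *selections* are the classical place-allocations, see [JBDO]. Recovering an exit law from exponential martingales goes back to Wald's treatment of a random walk between two barriers [Wa]. The new point is that, in every live and bounded FCN, these martingales are numerous enough to determine the law.

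## 2. Preliminaries on Free Choice Nets

### 2.1. Basic definitions

We use the terminology of [GHM]. A net $\mathcal N$ has places $\mathcal P$, transitions $\mathcal T$ and incidence matrix $N$, with columns $N_t$. Nets are connected and arcs have weight one. The net is *Free Choice* if every arc $p\to t$ satisfies $p^\bullet=\{t\}$ or ${}^\bullet t=\{p\}$. It is *well-formed* if it has a live and bounded marking.

Let $\mathcal C$ be the set of clusters, let $n=|\mathcal C|$, and let $[x]$ be the cluster of a node $x$. In an FCN, the input places of a transition are exactly the places of its cluster. A cluster is *enabled* if all its places are marked. In a T-net we identify clusters with transitions.

A *siphon* is a set $S$ of places with ${}^\bullet S\subset S^\bullet$. We identify an S-component with its set of places $S$. Each transition has the same number, 0 or 1, of input places and of output places in $S$. For a vector $\mu$ indexed by places, set $\mu(S)=\sum_{p\in S}\mu(p)$ and $a^\mu=\prod_p a_p^{\mu(p)}$. We write $\mu\sim\mu'$ if $\mu-\mu'\in N\mathbb Q^{\mathcal T}$. In that case $\mu(S)=\mu'(S)$ for every S-component $S$.

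Unless stated otherwise, $(\mathcal N,M_0)$ is a live and $m$-bounded FCN, and $B$ is a set of $k\geq1$ clusters. Set

$$\mathcal M=\{M\in\mathbb N^{\mathcal P}: M\sim M_0\},\qquad Q_B=\{M\in\mathcal M: M\text{ enables no cluster outside }B\}.$$

The set $\mathcal M$ contains the reachable markings and is closed under firing. It may also contain unreachable markings.

In complexity statements, $m$ is given with the net, $\ell$ is the length of the whole input in binary, and time means bit operations. The constants in $O(\cdot)$ are absolute.

### 2.2. Additional background

We use four known results.

**Theorem 2.1** ([DE2], Chapter 2). *A well-formed net is strongly connected and has a strictly positive T-invariant.*

**Theorem 2.2** ([DE2], Chapter 5). *In a well-formed FCN, every minimal non-empty siphon is an S-component. If $M_0$ is live, the largest reachable number of tokens in a place $p$ is the minimum of $M_0(S)$ over the S-components $S$ containing $p$.*

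It follows that every $M\in\mathcal M$ has at most $m$ tokens per place and marks every non-empty siphon.

A *CP-subnet* is a non-empty connected subnet which is a T-net, which contains all the input and output transitions of its places, and whose complement is strongly connected and contains a transition.

**Theorem 2.3** ([DE2], 7.9–7.11). *A well-formed FCN which is not a T-net has a CP-subnet. The complement of any CP-subnet is a well-formed FCN, and exactly one transition of the CP-subnet has an input place in the complement.*

*Routing probabilities* are numbers $\pi_t>0$ with $\sum_{t\in c}\pi_t=1$ for each cluster $c$.

**Theorem 2.4** ([GHM], Section 5.3). *Given a well-formed FCN and routing probabilities, there is $\lambda\in(0,\infty)^{\mathcal C}$ such that $\sum_t\lambda_{[t]}\pi_tN_t=0$.*

For a set $Z$ of places, let $\Gamma(Z)$ be the directed graph on $\mathcal C$ with an arc $c\to c'$ whenever a transition of $c$ has an output place in $Z\cap c'$. For a marking $M$, we write $\Gamma(M)$ for the graph given by the empty places of $M$. A *source component* of a directed graph is a strongly connected component that no arc enters.

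A *selection on $U\subset\mathcal C$* is a set $\beta$ consisting of one place $\beta(c)$ from each $c\in U$. Every $M\in Q_B$ admits a selection on $\mathcal C-B$ which is empty in $M$.

**Lemma 2.5.** *In a well-formed FCN, let $\beta$ be a selection on $U$ which is a siphon. Assume that all of $U$ can be reached in $\Gamma(\beta)$ from some $c\in U$. Then there is an S-component $S\subset\beta$ containing $\beta(c')$ for every $c'$ from which $c$ can be reached in $\Gamma(\beta)$, including $c$ itself.*

*Proof.* By Theorem 2.2, $\beta$ contains an S-component $S$. Suppose that $\beta(d)\in S$ and $d'\to d$. A transition of $d'$ has an output place in $S$, hence an input place in $S$, and this place must be $\beta(d')$. So the set of clusters meeting $S$ is non-empty and closed under predecessors. It therefore contains $c$ and the ancestors of $c$. ∎

**Lemma 2.6.** *Let $\beta$ be a selection on $\mathcal C-B$ which is empty in some $M\in\mathcal M$. Then every cluster can be reached from $B$ in $\Gamma(\beta)$. Moreover, for any routing probabilities, the matrix*

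$$A_\beta(c,c')=\sum_{t\in c,\ t\to\beta(c')}\pi_t\qquad(c,c'\notin B)$$

*has spectral radius less than 1.*

*Proof.* The places of $\beta$ in the clusters that cannot be reached from $B$ form a siphon. It is unmarked in $M$, so there are no such clusters.

Define $A_\beta(c,c')$ by the same formula for $c\in B$. Theorem 2.4, read at the place $\beta(c')$, gives $\lambda_{c'}=\sum_{c\in\mathcal C}\lambda_cA_\beta(c,c')$. Hence $\lambda_cA_\beta(c,c')/\lambda_{c'}$ is the probability of a step from $c'$ to $c$ for a Markov chain that follows the arcs of $\Gamma(\beta)$ backwards. This chain can reach $B$ from every state, so its restriction to $\mathcal C-B$ has spectral radius less than 1. That restriction is similar to the transpose of $A_\beta$. ∎

## 3. Blocking Several Clusters in a Free Choice Net

The linear system of Section 4 has one unknown for each element of $Q_B$, so we need to list this set.

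**Proposition 3.1.** *The set $Q_B$ can be listed in time $(m\ell)^{O(k)}$. It has at most $(m(n-1)+1)^{k-1}$ elements.*

The proof is not used later. It passes through markings that are not live, for which we need a sharper notion. Call a marking $M$ *$B$-rooted* if every cluster can be reached from $B$ in $\Gamma(M)$. By Lemma 2.6, $Q_B$ is the set of $B$-rooted elements of $\mathcal M$.

**Lemma 3.2.** *Consider a T-net with $\nu+1$ transitions, an integer vector $\mu$ on its places, and a set $B$ of $j\geq1$ transitions. Let $E$ be a set of places which connects all the transitions when directions are ignored. There are at most $(m\nu+1)^{j-1}$ markings $M\sim\mu$ which are $B$-rooted and at most $m$ on $E$. They can be listed in time $(m\nu+1)^{j-1}$ times a polynomial in the input length.*

*Proof.* Fix $b\in B$. There is a unique vector $y$ with $y_b=0$ such that $M(p)=\mu(p)+y_t-y_{t'}$ whenever $t\to p\to t'$, and $y$ is integral. For $p\in E$, the difference $y_t-y_{t'}$ lies in $[-\mu(p),m-\mu(p)]$. Summing along an undirected path confines each coordinate of $y$ to a known interval of at most $m\nu+1$ integers.

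We have $y_{t'}\leq y_t+\mu(p)$, with equality when $p$ is empty. Since $M$ is $B$-rooted, $y_t$ is the minimum of $y_{b'}+\mu(\gamma)$ over all $b'\in B$ and all paths $\gamma$ from $b'$ to $t$. So $y|_B$ determines $M$. It suffices to try each value of $y|_B$, compute shortest paths, and test the result. If some circuit has negative $\mu$-weight, the list is empty. ∎

*Proof of Proposition 3.1.* We solve a more general problem. Given a well-formed FCN, an integer vector $\mu$ and a set $B$ of $k\geq 1$ clusters, list the $B$-rooted markings $M\sim\mu$ with at most $m$ tokens per place. We proceed by induction on $|\mathcal T|$. Lemma 3.2 settles the case of T-nets.

**1. Decomposition.** Let $\kappa$ be a CP-subnet, and let $\mathcal N'$ be its complement, with incidence matrix $N'$. Let $w$ be the transition of $\kappa$ having an input place $p_w$ in $\mathcal N'$. The place $p_w$ also has an output transition in $\mathcal N'$, so ${}^\bullet w=\{p_w\}$. Apart from $w$, the nodes of $\kappa$ are those that cannot be reached from $p_w$ without passing through $w$. A CP-subnet can thus be found in polynomial time by trying each $w$.

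Each of the $\nu$ other transitions of $\kappa$ has its whole cluster inside $\kappa$. The remaining $n-\nu$ clusters are those of $\mathcal N'$, once $w$ is deleted from $c_0=[w]$. Split $B$ accordingly into $B_\kappa$ and $B'$, and set $j=|B_\kappa|$.

Let $X\sim\mu|_\kappa$ be a marking of $\kappa$. There is a unique integer vector $y$, supported on the transitions of $\kappa$, with $y_w=0$ and $(\mu+Ny)|_\kappa=X$. Set $\mu_X=(\mu+Ny)|_{\mathcal N'}$.

If $Nz$ vanishes on the places of $\kappa$, then $z$ is constant on the transitions of $\kappa$. This applies to a positive T-invariant. After subtracting a multiple of that invariant, any such $z$ is supported on $\mathcal N'$. We draw two conclusions.

First, if $M\sim\mu$ and $M|_\kappa=X$, then $M|_{\mathcal N'}\sim\mu_X$ in $\mathcal N'$.

Second, the restriction of $\sum_{t\in\kappa}N_t$ to $\mathcal N'$ lies in the column space of $N'$, so it sums to zero over each S-component of $\mathcal N'$. This means the following.

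> $(*)$ An S-component $S$ of $\mathcal N'$ receives exactly one arc from $\kappa$ if $p_w\in S$, and none otherwise.

When $p_w\in S$, let $o(S)$ be the origin of this arc. Then

$$\mu_X(S)=\mu(S)+y_{o(S)}-y_w.\tag{1}$$

**2. Critical markings of $\kappa$.** Let $\mathcal X$ be the set of $(B_\kappa\cup\{w\})$-rooted markings $X\sim\mu|_\kappa$, bounded by $m$, for which $\mu_X$ is equivalent in $\mathcal N'$ to a non-negative rational vector. Set $x=m\nu+1$. By Lemma 3.2 we have $|\mathcal X|\leq x^j$, and $\mathcal X$ can be listed with the help of linear programming. For $X\in\mathcal X$, every S-component $S$ of $\mathcal N'$ satisfies $\mu_X(S)\geq0$.

Call $X\in\mathcal X$ *critical* if there is an arc $o\to q$ from $\kappa$ to $\mathcal N'$ such that

- $o$ can be reached from $B_\kappa$ in $\Gamma(X)$, and
- $q$ belongs to an S-component $S$ of $\mathcal N'$ with $\mu_X(S)=0$.

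This can be tested in polynomial time. Indeed, the support of a row vector $z\geq0$ with $zN'=0$ is a siphon. By Theorem 2.2 and repeated subtraction, $z$ is a non-negative combination of indicators of S-components. The second condition thus amounts to the feasibility of $z\geq0$, $zN'=0$, $z_q=1$, $z\cdot\mu_X=0$.

If $j=0$, nothing is critical. If $j\geq1$, at most $x^{j-1}$ markings are critical. To see this, add to $\kappa$ a place from $o(S)$ to $w$ for each S-component $S$ of $\mathcal N'$ containing $p_w$. Extend $\mu|_\kappa$ to this place by $\mu(S)$, and extend $X$ by $\mu_X(S)$. By (1), the two extensions are equivalent. If $X$ is critical, then $(*)$ gives $p_w\in S$ and $o=o(S)$, so $w$ can be reached from $B_\kappa$ through empty places. The extension of $X$ is then $B_\kappa$-rooted. Lemma 3.2 applies, with $E$ the set of places of $\kappa$.

**3. Restricting a solution.** Let $M$ be a marking to be listed, and set $X=M|_\kappa$ and $M'=M|_{\mathcal N'}$. Paths enter $\kappa$ only through $w$, and $\mu_X\sim M'\geq 0$, so $X\in\mathcal X$. We claim that $M'$ is $(B'\cup\{c_0\})$-rooted, and that it is $B'$-rooted unless $X$ is critical.

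Let $U$ be a source component of $\Gamma(M')$ disjoint from $B'$. It is enough to show that $c_0\in U$ and that $X$ is critical. Take a path of $\Gamma(M)$ which starts in $B$ and meets $U$ only at its end. Its last arc is not in $\Gamma(M')$. It therefore comes from an arc $o\to q$ with $o$ in $\kappa$, $M(q)=0$ and $[q]\in U$.

Choose a spanning tree of $U$ in $\Gamma(M')$, directed away from $[q]$. Select $q$ in $[q]$, and in every other cluster of $U$ select the empty place through which the tree enters it. Since $U$ is a source component, this selection is a siphon of $\mathcal N'$. By Lemma 2.5 it contains an S-component $S$ with $q\in S$, and $\mu_X(S)=M'(S)=0$.

By $(*)$ we have $p_w\in S$, so $c_0\in U$. Our path therefore does not use $w$. Tracing it back from $o$, it stays in $\kappa$ and starts in $B_\kappa$. So $X$ is critical, and the claim is proved.

**4. The recursion.** For each critical $X$, solve the problem for $(\mathcal N',\mu_X,B'\cup\{c_0\})$. For each other $X\in\mathcal X$, solve it for $(\mathcal N',\mu_X,B')$, provided that $B'\neq\emptyset$. Append $X$ to the answers and keep those that are $B$-rooted.

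Set $x'=m(n-\nu-1)+1$, so that $x+x'-1=m(n-1)+1$. For $0<j<k$, the number of answers is at most

$$x^{j-1}x'^{\,k-j}+(x^j-x^{j-1})\,x'^{\,k-j-1}=x^{j-1}x'^{\,k-j-1}(x+x'-1)\leq(x+x'-1)^{k-1}.$$

For $j=0$ it is at most $x'^{\,k-1}$, and for $j=k$ it is at most $x^{k-1}$.

The same induction bounds the number of recursive calls at any given depth, and the depth is at most $|\mathcal T|$. At each level, $m+\max_p|\mu(p)|$ is multiplied by at most a polynomial in $n$, so all numbers keep polynomial length. The time bound follows. ∎

## 4. Blocking Several Clusters in a Routed FCN

### 4.1. Statement of the main result

Fix routing probabilities. Give each cluster $c$ an i.i.d. sequence of transitions of $c$ with law $\pi$, independently of the other clusters. The $i$-th firing of $c$ uses the $i$-th term of its sequence. A *run with $B$ blocked* starts from some $M\in\mathcal M$ and fires enabled clusters outside $B$, in any order, for as long as there are any.

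**Lemma 4.1.** *Almost surely, all the runs from $M$ with $B$ blocked are finite and have the same Parikh vector.*

*Proof.* The argument is standard, see [GHM, Section 4] and [BL]. Almost surely, each transition occurs infinitely often in the sequence of its cluster. If a cluster fires infinitely often, then by boundedness so does every cluster that it feeds. By strong connectivity, so do the clusters of $B$, which is impossible.

Let $\sigma$ and $\sigma'$ be two runs. Consider the first moment at which $\sigma$ is about to fire some cluster $c$ more often than $\sigma'$ does. Then each place of $c$ holds no more tokens than at the end of $\sigma'$. So $c$ is not enabled, a contradiction. ∎

Let $K_B(M,M')$ be the probability that the run from $M$ stops in $M'\in Q_B$. Since every $\pi_t$ is positive,

$$K_B(M,M')>0\iff\text{some firing sequence avoiding }B\text{ leads from }M\text{ to }M'.\tag{2}$$

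Fix $b_0\in B$ and set $B^*=B-\{b_0\}$. By Proposition 3.1 and Lemma 4.1, $Q_{\{b_0\}}$ has a single element $M_*$, the blocking marking of [GHM]. Let $\xi_b$ be the number of firings of the cluster $b$ in a run from $M$ with *only $b_0$* blocked, and define

$$G_M(s)=\mathbb E\prod_{b\in B^*}s_b^{\xi_b},\qquad s\in[0,1]^{B^*}.$$

Such a run may begin with a run in which all of $B$ is blocked. No cluster of $B$ fires during this first stage, and the unused routings are independent of it. Hence

$$G_M=\sum_{M'\in Q_B}K_B(M,M')\,G_{M'}.\tag{3}$$

Our main result is that this identity can be solved for $K_B$.

**Theorem 4.2 (The law of the final marking).** *Consider a live and $m$-bounded FCN with $n$ clusters and positive routing probabilities. Let $B$ be a set of $k\geq1$ clusters, and set $D=m(n-1)(k-1)$.*

1. *The Taylor polynomials of degree $D$ at $s=\mathbf 1$ of the functions $G_{M'}$, $M'\in Q_B$, are linearly independent.*
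2. *If the routing probabilities are rational, then for any $M\in\mathcal M$ the law $K_B(M,\cdot)$ can be computed exactly in time $(m\ell)^{O(k)}$.*

Up to constant factors, the Taylor coefficients in part 1 are the joint factorial moments of the counts $\xi_b$.

**Example 4.3.** Take five places $p,q,r,x,y$ and five transitions

$$t_0:\{p,q\}\to\{r\},\quad t_1:\{r\}\to\{x,q\},\quad t_2:\{r\}\to\{p,y\},\quad b:\{x\}\to\{p\},\quad b_0:\{y\}\to\{q\}.$$

Let $M_0$ consist of $m$ tokens in $r$, let $\pi_{t_1}=\alpha$, and block $b$ and $b_0$. The S-components are $\{p,r,x\}$ and $\{q,r,y\}$. An element of $Q_B$ has $r$ empty, $i$ tokens in $x$ and $j$ tokens in $y$, with $\max(i,j)=m$.

Set $\gamma=(1-\alpha)/(1-\alpha s)$. Lemma 4.5 below gives $G_{(i,j)}=s^i\gamma^{m-j}$ and $G_{M_0}=\gamma^m$. The $2m+1$ functions

$$1,\ s,\ \dots,\ s^m,\ s^m\gamma,\ \dots,\ s^m\gamma^m$$

are independent, as their poles and degrees show. Identity (3) reads

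$$\gamma^m=\sum_{i<m}\binom{m+i-1}{i}\alpha^i(1-\alpha)^m\,s^i+\sum_{j<m}\binom{m+j-1}{j}\alpha^m(1-\alpha)^j\,s^m\gamma^{m-j}.$$

The coefficients form the law of the final score in a game played until one side has $m$ points. The marking $(m,m)$ satisfies the state equation but has coefficient zero.

Before proving the theorem, we derive a consequence which involves no probabilities.

**Corollary 4.4 (Reachability).** *In a live and $m$-bounded FCN, one can decide in time $(m\ell)^{O(k)}$ whether a given marking that enables at most $k$ clusters, $k\geq1$, is reachable.*

*Proof.* Let $M_f$ be the target and $B$ the set of clusters it enables. If $B=\emptyset$ or $M_f\not\sim M_0$, the answer is no. Otherwise $M_f\in Q_B$. Choose uniform routing probabilities. Build the graph on $Q_B$ which has an arc from $M$ to $M'$ when $K_B(M+N_t,M')>0$ for some transition $t$ enabled in $M$.

We claim that $M_f$ is reachable from $M\in\mathcal M$ if and only if this graph has a path from the support of $K_B(M,\cdot)$ to $M_f$. Sufficiency follows from (2). For necessity, we use induction on the length of a firing sequence $\sigma$ from $M$ to $M_f$. The empty sequence is clear.

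If $M\in Q_B$, apply the induction hypothesis after the first letter of $\sigma$, and add one arc at the start of the path.

If $M\notin Q_B$, then $M$ enables a cluster $c\notin B$. This cluster is disabled in $M_f$, so $\sigma$ contains a transition of $c$. The first one, say $t$, can be moved to the front of $\sigma$, because the preceding letters take no token from $c$. By (2), the support of $K_B(M+N_t,\cdot)$ is contained in that of $K_B(M,\cdot)$. The induction hypothesis for $M+N_t$ concludes the proof. ∎

The rest of the section proves Theorem 4.2. The case $k=1$ is immediate, so we assume $k\geq2$.

### 4.2. A product formula

We set $s_c=1$ for the clusters $c\notin B$.

**Lemma 4.5.** *Each $G_M$ is a rational function, regular at $\mathbf 1$. For $s$ close enough to $\mathbf 1$, if $a\in(0,\infty)^{\mathcal P}$ satisfies*

$$s_c\sum_{t\in c}\pi_t\,a^{N_t}=1\qquad\text{for all }c\neq b_0,\tag{4}$$

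*then $G_M(s)=a^{M-M_*}$ for all $M\in\mathcal M$.*

*Proof.* For each $M\neq M_*$ in the finite set $\mathcal M$, choose an enabled cluster $c(M)\neq b_0$. Conditioning on the first firing gives

$$G_{M_*}=1,\qquad G_M=s_{c(M)}\sum_{t\in c(M)}\pi_t\,G_{M+N_t}.$$

At $s=\mathbf 1$, this is the absorption system of a finite Markov chain which reaches $M_*$ almost surely. So the system is non-singular on $[0,1]^{B^*}$ and in a neighborhood of $\mathbf 1$, and Cramer's rule gives the first assertion. Under (4), the numbers $a^{M-M_*}$ solve the same system. ∎

### 4.3. Linear independence

We now relax the firing rule. Let $\beta$ be a selection on $U$. Starting from an integer vector, allow a transition $t$ of a cluster $c\in U$ to fire whenever the coordinate $\beta(c)$ is positive. The firing adds $N_t$, and the coordinates outside $\beta$ may become negative. A word that can be fired under this rule is a *$\beta$-sequence*.

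Let $W$ be a set of transitions belonging to clusters outside $B$, and let $\mathcal C_W$ be the set of clusters meeting $W$. Let $\mathcal S\subset Q_B$ be non-empty. Call the pair $(\mathcal S,W)$ *circular* if the following holds:

> For every $M\in\mathcal S$ and every selection $\beta$ on $\mathcal C_W$ which is empty in $M$, some $\beta$-sequence in $W^*$ leads from an element of $\mathcal S-\{M\}$ to $M$.

We call such a sequence a *witness*. We show that a linear relation would produce a circular pair, and then that there are no circular pairs.

**Lemma 4.6.** *Assume that $\sum_{M\in Q_B}g(M)G_M=0$ with $g\neq0$. Let $\mathcal S$ be the support of $g$, and let $W$ consist of all the transitions of the clusters outside $B$. Then $(\mathcal S,W)$ is circular.*

*Proof.* Let $a$ be close to $\mathbf 1$ and satisfy

$$\sum_{t\in c}\pi_t\,a^{N_t}=1\qquad\text{for all }c\notin B.\tag{5}$$

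Define $s_b$ for $b\in B^*$ by (4). Then $s$ is close to $\mathbf 1$, and Lemma 4.5 gives

$$\sum_{M\in Q_B}g(M)\,a^M=0.\tag{6}$$

Let $\beta$ be a selection on $\mathcal C-B$ which is empty in some element of $\mathcal S$. We use it to construct solutions of (5). Under the relaxed rule with random routing, the tokens of $\beta$ evolve independently. A token of $\beta(c)$ chooses $t\in c$ with probability $\pi_t$, and is replaced by one token in each place of $t^\bullet\cap\beta$. This is a multitype Galton–Watson process with mean matrix $A_\beta$, and it is subcritical by Lemma 2.6.

Its total number of steps has an exponential tail. Indeed, weight the tokens of $\beta$ by the positive vector $(I-A_\beta)^{-1}\mathbf 1$. Until extinction, the total weight has bounded increments of conditional mean $-1$, so Azuma's inequality applies.

For an integer vector $\mu$ which is non-negative on $\beta$, let $Z(\mu)$ be the random vector reached at extinction. It vanishes on $\beta$. For small $\theta\in\mathbb R^{\mathcal P}$, set $a_p=\mathbb E\,e^{\theta\cdot Z(e_p)}$, where $e_p$ is the unit vector at $p$. These numbers are finite and tend to 1 as $\theta\to0$. For $p\notin\beta$ we have $a_p=e^{\theta_p}$. The descendants of distinct tokens are independent, so

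$$\mathbb E\,e^{\theta\cdot Z(\mu)}=a^\mu.$$

Conditioning on the first step from $e_{\beta(c)}$ gives $a_{\beta(c)}=\sum_{t\in c}\pi_t\,a^{e_{\beta(c)}+N_t}$, which is (5).

By (6), the Laplace transform of the signed measure $\sum_{M'}g(M')\,\mathbb P\{Z(M')\in\cdot\}$ vanishes in a neighborhood of $0$, where it converges absolutely. So this measure is zero.

Now let $M\in\mathcal S$ be a marking in which $\beta$ is empty. Then $Z(M)=M$, and evaluating the measure at $M$ gives

$$g(M)+\sum_{M'\neq M}g(M')\,\mathbb P\{Z(M')=M\}=0.$$

Since $g(M)\neq0$, some $M'\in\mathcal S-\{M\}$ has $\mathbb P\{Z(M')=M\}>0$. This provides a witness. ∎

**Lemma 4.7.** *There is no circular pair.*

*Proof.* Take a circular pair $(\mathcal S,W)$ with $|W|$ minimal. Witnesses join distinct markings, so $W\neq\emptyset$. We construct a circular pair with fewer transitions.

**1. The set $W$ supports a T-invariant.** The witnesses define a directed graph on $\mathcal S$. Replace $\mathcal S$ by a source component of this graph. The pair remains circular, and the graph is now strongly connected. In particular, the difference of two elements of $\mathcal S$ is a combination of the columns $N_t$, $t\in W$.

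Every $t\in W$ occurs in some witness. Otherwise $(\mathcal S,W-\{t\})$ would be circular, since a selection which is empty in $M\in Q_B$ can be extended to any further cluster outside $B$ and remain empty. So there is a closed walk of witnesses which uses every letter of $W$. Its Parikh vector $J$ satisfies $NJ=0$ and has support exactly $W$.

**2. A set of places which is empty throughout $\mathcal S$.** Fix $M\in\mathcal S$ and a selection $\beta$ on $\mathcal C_W$ which is empty in $M$. Consider the graph on $\mathcal C_W$ with an arc $c\to c'$ when $t\to\beta(c')$ for some $t\in W\cap c$. Let $U$ be a source component of this graph, and set $S=\{\beta(c):c\in U\}$.

A transition of $W$ whose cluster is not in $U$ has no input and no output place in $S$. A transition of $W$ whose cluster is in $U$ has exactly one input place in $S$. We check that it has at most one output place in $S$.

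By strong connectivity, $S$ extends to a selection $\beta'$ on $\mathcal C$ such that every cluster can be reached from $U$ in $\Gamma(\beta')$. Any selection on all of $\mathcal C$ is a siphon, and $U$ is strongly connected in $\Gamma(\beta')$. By Lemma 2.5, $S$ is contained in an S-component. So no transition has two output places in $S$.

We have shown that $N_t(S)\leq0$ for all $t\in W$. Since $\sum_{t\in W}J_tN_t(S)=0$ and each $J_t$ is positive, we get $N_t(S)=0$ for all $t\in W$. Hence all the elements of $\mathcal S$ have the same number of tokens in $S$, namely $M(S)=0$.

**3. Removing $U$.** Let $W'$ be obtained from $W$ by deleting the transitions of the clusters of $U$. It is a proper subset of $W$. Take $M_1\in\mathcal S$ and a selection $\beta_1$ on $\mathcal C_{W'}=\mathcal C_W-U$ which is empty in $M_1$. By step 2, $\beta_1\cup S$ is a selection on $\mathcal C_W$ which is empty in $M_1$, so it has a witness.

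This witness starts in $\mathcal S$, with $S$ empty. Among the transitions of $W$, only those of $U$ can put a token in $S$, and they need a token of $S$ to fire. So none of them occurs, and the witness is a $\beta_1$-sequence in $W'^*$. Thus $(\mathcal S,W')$ is circular, contradicting minimality. ∎

By Lemmas 4.6 and 4.7, the functions $G_M$, $M\in Q_B$, are linearly independent. The next lemma completes the proof of part 1 of Theorem 4.2.

**Lemma 4.8.** *A non-zero linear combination $F$ of the functions $G_M$ has a non-zero Taylor coefficient of degree at most $D$ at $\mathbf 1$.*

*Proof.* Fix $b\in B^*$, and set $Q=Q_{\{b_0,b\}}$ and $L=m(n-1)$. Proposition 3.1 gives $|Q|\leq L+1$. Let $\mathbb F$ be the field of real rational functions in the variables other than $s_b$.

Begin the run with both $b_0$ and $b$ blocked. As in (3), we obtain

$$G_M=\sum_{M'\in Q}H(M,M')\,G_{M'}\qquad(M\in\mathcal M).$$

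Here $H(M,M')$ is the generating function of the counts during this first stage, restricted to the event that the stage ends in $M'$. It does not involve $s_b$, and it is rational by the argument of Lemma 4.5. So $H(M,M')\in\mathbb F$.

Each $M\in Q-\{M_*\}$ enables $b$, so that $G_M=s_b\sum_{t\in b}\pi_tG_{M+N_t}$. The vector $G=(G_M)_{M\in Q-\{M_*\}}$ therefore satisfies a system $G=s_b(H'G+h)$ of size at most $L$, with $H'$ and $h$ over $\mathbb F$. The determinant of $I-s_bH'$ has constant term 1. By Cramer's rule, multiplying any $G_M$, $M\in\mathcal M$, by this determinant gives an element of $\mathbb F[s_b]$ of degree at most $L$. After clearing denominators, $F$ is a quotient of two real polynomials, with a numerator of degree at most $L$ in $s_b$.

Write $F=F_1/F_2$ in lowest terms in $\mathbb R[s]$. Then $F_1$ divides the numerator just found. This holds for each $b\in B^*$, so $F_1$ has total degree at most $(k-1)L=D$. Since $F_1=FF_2$ and $F$ is regular at $\mathbf 1$, the order of vanishing of $F$ at $\mathbf 1$ is at most that of $F_1$, which is at most $D$. ∎

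### 4.4. Computation of the law

*Proof of Theorem 4.2, part 2.* List $Q_B$ and find $M_*$ by Proposition 3.1. Choose a selection $\beta$ on $\mathcal C-\{b_0\}$ which is empty in $M_*$. We look for a solution of (4) with $a_p=1$ for $p\notin\beta$. Write $a_{\beta(c)}=1+z_c$ and $s_c=1+v_c$. Then (4) becomes

$$1+z_c=(1+v_c)\sum_{t\in c}\pi_t\prod_{c':\,t\to\beta(c')}(1+z_{c'})\qquad(c\neq b_0).\tag{7}$$

This has the form $(I-A_\beta)z=\Phi(v,z)$, where $\Phi_c$ is $v_c$ plus terms of degree at least 2. By Lemma 2.6 applied to $\{b_0\}$, the matrix $I-A_\beta$ is invertible. The implicit function theorem gives an analytic solution $z(v)$ with $z(0)=0$.

Set $\Psi=(I-A_\beta)^{-1}\Phi$. The homogeneous part $z^{(i)}$ of degree $i$ of $z(v)$ is the part of degree $i$ of

$$\Psi\big(v,\ z^{(1)}+\dots+z^{(i-1)}\big).$$

We compute these parts for $i=1,\dots,D$, keeping the products in (7) in factored form and truncating at degree $D$. A truncated series has

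$$\binom{D+k-1}{k-1}\leq(e\,mn)^{k-1}$$

coefficients.

The numbers remain short. There is an integer $\Delta$, of length polynomial in $\ell$, which clears the denominators of $\Psi$ and exceeds the sum of the absolute values of its coefficients. We claim that $\Delta^{2i-1}z_c^{(i)}$ has integer coefficients, and that the absolute values of the coefficients of $z_c^{(i)}$ sum to at most $(2^D\Delta)^{2i-1}$. Both claims hold for $i=1$. For $i\geq2$, a monomial of $\Psi$ of degree $d\geq2$ contributes one product for each of at most $2^D$ decompositions $i=i_1+\dots+i_d$. Since $\sum_h(2i_h-1)\leq2i-2$, both claims follow by induction.

We can now expand $a(v)^{M'}$ to degree $D$ for any $M'\in\mathcal M$, as a product of at most $mn$ series. By Lemma 4.5, identity (3) multiplied by the invertible series $a(v)^{M_*}$ reads

$$a(v)^M=\sum_{M'\in Q_B}K_B(M,M')\,a(v)^{M'}.$$

Equating the coefficients of degree at most $D$ gives a rational linear system of total size $(m\ell)^{O(k)}$. By part 1, $K_B(M,\cdot)$ is its only solution, and Gaussian elimination finds it. ∎

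## 5. Throughputs in Stochastic Routed FCNs

### 5.1. The model

We use the stochastic routed nets of [GHM, Section 5.1]. Routings are i.i.d. with positive probabilities, the firing times of each transition are i.i.d., and all these sequences are independent. A firing starts as soon as its tokens are available, and it keeps them frozen in their places until it ends. Several firings of a transition may overlap.

For a live and bounded FCN, it is proved in [GHM, Sections 5.2 and 5.3] that each transition has an almost surely constant throughput. It is also proved there that the vector of throughputs is proportional to the unique normalized positive solution of $xR=x$, where

$$R_{tt'}=\pi_{t'}\,\frac{|t^\bullet\cap{}^\bullet t'|}{|{}^\bullet t'|}.$$

A transition is *immediate* if its firing times are zero. A *phase-type law of order $r$* is the law of the absorption time of a continuous time Markov chain with $r$ transient states, called phases, started in a random phase. Order 1 gives the exponential laws.

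### 5.2. Exact computation of the throughputs

**Theorem 5.1.** *Consider a live and $m$-bounded stochastic routed FCN with positive rational routing probabilities. Assume that $k\geq1$ transitions have phase-type firing times of order at most $r$ with rational parameters, and that all the others are immediate. Then the throughputs are rational and can be computed exactly in time $(\rho\ell)^{O(k)}$, where $\rho=\binom{m+r}{r}$.*

*In particular, the time is $(m\ell)^{O(k)}$ for exponential firing times, and it is $\ell^{O(k)}$ for safe nets with phase-type firing times of any order.*

*Proof.* We first make the timed transitions non-conflicting. If a timed transition $t$ is conflicting, with input place $p$, replace the arc $p\to t$ by $p\to t'\to p'\to t$. Here $t'$ is immediate and inherits the routing probability of $t$, and $p'$ is initially empty. The firing instants of the original transitions do not change.

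The new net is Free Choice. Counting the tokens of $p'$ as tokens of $p$ maps its reachable markings to reachable markings of the old net, so it is $m$-bounded. It is live, because $p'$ can always be emptied, after which any firing sequence of the old net can be imitated. Let $B$ be the set of clusters of the $k$ timed transitions. We identify these clusters with the transitions.

Between two events, the marking $M$, frozen tokens included, belongs to $Q_B$. Each $b\in B$ then has $d_b(M)=\min_{p\in{}^\bullet b}M(p)\leq m$ firings in progress. The places with several output transitions are empty, so no routing decision is pending.

Take as state the marking $M$ together with, for each $b$, the number of its firings in each phase. There are at most $|Q_B|\rho^k$ states. When a firing of $b$ ends, the immediate transitions perform a run from $M+N_b$ with $B$ blocked. This run stops in $M'$ with probability $K_B(M+N_b,M')$. New firings then start, with independent initial phases, until each $b'\in B$ has $d_{b'}(M')$ firings in progress. The only other events are changes of phase.

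The state is therefore a finite continuous time Markov chain with rational rates. By Theorem 4.2, its generator and its initial law are computable in time $(\rho\ell)^{O(k)}$.

Choose a closed communicating class that the chain reaches with positive probability, and compute its stationary law. On the event that this class is reached, the ergodic theorem shows that the throughput of $b\in B$ is the stationary mean of the rate at which firings of $b$ end. The throughput is almost surely constant, so this rational number is its value. The throughputs of the other transitions follow from $xR=x$. ∎

## 6. The Dependence on the Number of Clusters

None of our three algorithmic results is likely to become polynomial when $k$ is part of the input. For reachability, this follows from the NP-completeness result of [Es]. We treat the other two below.

### 6.1. The law of the final marking

Consider the S-net in which a central place with $m$ tokens leads to $k$ places, each of which leads back to it. Block the clusters of these $k$ places. The final law has $\binom{m+k-1}{k-1}$ atoms, so an exponent linear in $k$ is needed in Theorem 4.2 just to write the answer.

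A single probability is also hard to compute. Take a bipartite graph without isolated vertices, with sides $p_1,\dots,p_k$ and $q_1,\dots,q_k$. Form the S-net with a transition from $p_i$ to $q_j$ for each edge, and a transition from every $q_j$ to every $p_i$. Put one token in each $p_i$, route uniformly, and block the clusters of the $q_j$. The probability of stopping with one token in each $q_j$ is the number of perfect matchings divided by $\prod_i\deg p_i$. Computing it is #P-hard [Va].

### 6.2. The throughput

Consider the live and safe T-net in which an immediate transition starts $k$ exponential tasks of rates $1,2,4,\dots,2^{k-1}$, and fires again when they have all ended. The inverse of the throughput is the expected maximum of the $k$ durations. By inclusion and exclusion, it equals

$$\sum_{i=1}^{2^k-1}\frac{\varepsilon_i}{i},\qquad\varepsilon_i\in\{-1,1\}.$$

A prime strictly between $2^{k-1}$ and $2^k$ divides exactly one of these integers $i$, so it divides the reduced denominator of the sum. By the prime number theorem, the product of these primes has $\Omega(2^k)$ digits. The exact throughput thus has $\Omega(2^k)$ digits, while the input has length $O(k^2)$.

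These examples do not rule out running times of the form $f(k)(m\ell)^{O(1)}$ for the throughput with exponential firing times, or for reachability. We do not know whether such algorithms exist.
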